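\documentclass[aps,prb,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{result}{Result}

\begin{document}
\title{A Penalty with Memory for Random Walks with Correlated Energy Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the penalty method of Ceperley and Dewing to energy estimates whose errors are correlated from one step of the walk to the next. For normal errors with any known covariance, one adds to the usual penalty the covariance of the present error with the errors of the moves already accepted. This preserves the Boltzmann distribution exactly, with one estimate per step and the same acceptance ratio as for independent errors. Averages converge if the correlations decay, however slowly, and for short-ranged correlations we bound the error bar. On a spin model we prove that no exact rule, whatever it remembers, accepts more often. We also give an exact formula for correlated shot noise, which is not normal.
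\end{abstract}
\maketitle

\section{Introduction}

The random walk of Metropolis {\it et al.}~\cite{mrt} samples the Boltzmann distribution $\pi(ds)\propto e^{-V(s)}ds$ using only energy differences. Here energies are in units of $k_BT$, and $s$ ranges over a discrete set or a region of Euclidean space. A trial state $s'$ is drawn from a symmetric sampling distribution $T(s,ds')$. We write $m=(s,s')$ for this move, $\bar m=(s',s)$ for its reverse, and $\Delta(m)=V(s')-V(s)$. The move is accepted with probability $\min(1,e^{-\Delta})$.

Often one has only an estimate $\delta$ of $\Delta$. Ceperley and Dewing~\cite{cd} showed that, if $\delta$ is normal with mean $\Delta$ and known variance $\sigma^2$, the formula
\begin{equation}
a_P(\delta)=\min\bigl(1,e^{-\delta-\sigma^2/2}\bigr)
\label{old}
\end{equation}
satisfies detailed balance on average. Its mean acceptance ratio is
\begin{equation}
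A_P(\Delta,\sigma)=\Phi(-\Delta/\sigma-\sigma/2)+e^{-\Delta}\,\Phi(\Delta/\sigma-\sigma/2),
\end{equation}
where $\Phi$ is the standard normal distribution function. The proof averages over the error of each step separately, so the errors of different steps must be independent. Their paper ends by naming independence and normality as the outstanding difficulties. Our aim is to remove the first requirement and to relax the second along with it.

\subsection{Sources of correlation}

Correlations arise naturally in both of the applications proposed in Ref.~\cite{cd}:
\begin{itemize}
\item In coupled electron-ion Monte Carlo~\cite{ceimc}, the energy comes from an inner random walk. If that walk is continued from one ionic step to the next, its slow modes contribute to many successive errors.
\item A long sum can be estimated from a sample of its terms. If only part of the sample is renewed at each step, successive estimates share part of their error.
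\end{itemize}
Drift has the same effect when the energy is measured on a physical device.

\subsection{Size of the bias}

The resulting bias can be large. Take two states separated by $\Delta>0$, and a normal error $\xi$ that is redrawn only every $L$ steps. Use any positive formula $a(\delta)$, such as Eq.~(\ref{old}). As $L\to\infty$ the walk equilibrates within each block. The fraction of time spent in the upper state therefore tends to the mean of $q(\Delta+\xi)$, where $q(y)=a(y)/[a(y)+a(-y)]$. This mean is $1/2$ at $\Delta=0$, and since $0\le q\le1$ its slope is at most $1/(\sigma\sqrt{2\pi})$ in magnitude. For $\sigma=3$ and $\Delta=2$ it exceeds $0.23$, while the Boltzmann value is $0.12$.

We will show that one extra term in the penalty removes this bias, for every covariance and with no loss of acceptance. The exact methods developed since Ref.~\cite{cd} that are known to us need either independent estimates~\cite{bfb,nfw,bbm,aydc,sgc} or control of the random numbers behind them~\cite{ddp}. They are discussed in Sec.~\ref{compare}, together with the Langevin dynamics of which our formula is an analogue.

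\section{Detailed balance with correlated noise}
\label{balance}

At step $t=0,1,\ldots$ the walk proposes $m_t=(s_t,s_t')$ and receives the estimate
\begin{equation}
\delta_t=\Delta(m_t)+\xi_t(m_t).
\end{equation}
Here $\xi_t(m)$ is the error that would be made if $m$ were evaluated at step $t$. We make two assumptions throughout. First, the family $\xi$ is independent of $s_0$ and of the random numbers used to propose and accept moves. Second, $\xi_t(\bar m)=-\xi_t(m)$. The second can always be arranged. Order the states, pass each pair to the estimator in increasing order, and multiply the answer by the sign $\epsilon(m)=\pm1$ of the move. A null move, $s'=s$, has $\epsilon=0$ and no error.

Until Sec.~\ref{nonnormal} the errors are jointly normal. That is, $\xi_t(m)=h_t(m)\cdot x$, where $x$ is a sequence of independent standard normal variables and $h_t(m)=-h_t(\bar m)\in\ell^2$ is measurable in $m$. We need to know only the covariance
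\begin{equation}
C_{tr}(m,m')=h_t(m)\cdot h_r(m').
\end{equation}
It may depend on the moves in any way, and it need not be stationary.

Let $\cA_t$ be the set of steps before $t$ at which the move was accepted. We accept $m_t$ with probability
\begin{equation}
\min\bigl(1,e^{-\delta_t-u_t}\bigr),\qquad
u_t=\tfrac12C_{tt}(m_t,m_t)+\sum_{r\in\cA_t}C_{tr}(m_t,m_r).
\label{new}
\end{equation}
Our main result is that this formula is exact.

\begin{result}
\label{exact}
Let $s_0$ have distribution $\pi$. Then for every $t$, $s_t$ has distribution $\pi$, and $(s_t,s_{t+1})$ has the same distribution as $(s_{t+1},s_t)$. Given $m_t=m$, the probability of acceptance is $A_t(m)=A_P\bigl(\Delta(m),C_{tt}(m,m)^{1/2}\bigr)$.
\end{result}

For independent steps the sum vanishes and we recover the theorem of Ref.~\cite{cd}. In general $u_t$ is half the amount by which the move would raise the variance of the total error along the accepted path, with that path regarded as fixed. It can be negative.

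For exponential correlations the memory is a single number. Suppose that
\begin{equation}
\xi_t(m)=\epsilon(m)\,\sigma Y_t,\qquad \Cov(Y_t,Y_r)=\rho^{|t-r|},\qquad 0\le\rho<1.
\label{ar}
\end{equation}
Then $u_t=\sigma^2/2+\epsilon(m_t)R_t$ for a non-null move. One starts from $R_0=0$ and sets $R_{t+1}=\rho[R_t+\sigma^2\epsilon(m_t)]$ after an acceptance and $R_{t+1}=\rho R_t$ after a rejection.

To prove Result~\ref{exact}, we exhibit the walk as the visible part of a reversible walk on a larger space. The first step is the Metropolis construction for an involution~\cite{tierney}, which Nicholls {\it et al.}~\cite{nfw} applied to Eq.~(\ref{old}). We state it generally for later use. Let $\eta$ have distribution $\gamma$, and let $\E$ denote the average over $\gamma$. Suppose that there are measurable maps $\Theta_{t,m}$ and functions $\ell_{t,m}$ such that, almost everywhere and for all $F\ge0$,
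\begin{equation}
\Theta_{t,\bar m}\Theta_{t,m}\eta=\eta,\qquad
\ell_{t,\bar m}(\Theta_{t,m}\eta)=-\ell_{t,m}(\eta),\qquad
\E\bigl[F(\Theta_{t,m}\eta)e^{-\ell_{t,m}(\eta)}\bigr]=\E F.
\label{axioms}
\end{equation}
For null moves we take $\Theta$ to be the identity and $\ell=0$. Let $M_t$ be the transition rule that, from $(s,\eta)$, proposes $m=(s,s')$ and goes to $(s',\Theta_{t,m}\eta)$ with probability
\begin{equation}
a_{t,m}(\eta)=\min\bigl(1,e^{-\Delta(m)-\ell_{t,m}(\eta)}\bigr).
\end{equation}
The second relation in Eq.~(\ref{axioms}) gives $a_{t,m}(\eta)=e^{-\Delta(m)-\ell_{t,m}(\eta)}a_{t,\bar m}(\Theta_{t,m}\eta)$. The other two then give
\begin{equation}
\E\bigl[a_{t,m}(\eta)F(\eta,\Theta_{t,m}\eta)\bigr]
=e^{-\Delta(m)}\,\E\bigl[a_{t,\bar m}(\eta)F(\Theta_{t,\bar m}\eta,\eta)\bigr].
\label{swap}
\end{equation}
Put $Q(dm)=\pi(ds)T(s,ds')$. Reversing the move turns $e^{-\Delta}Q$ into $Q$. Integrating Eq.~(\ref{swap}) over $Q$, with $F$ allowed to depend on $m$, therefore shows that $M_t$ satisfies detailed balance with respect to $\mu=\pi\otimes\gamma$.

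Now let $\gamma$ be the distribution of the whole sequence $x$, and take
\begin{equation}
\Theta_{t,m}\eta=\eta+h_t(m),\qquad \ell_{t,m}(\eta)=h_t(m)\cdot\eta+\tfrac12|h_t(m)|^2.
\end{equation}
The first two relations in Eq.~(\ref{axioms}) hold because $h_t$ is odd. The third is the Cameron-Martin formula for shifting a Gaussian measure. Starting from $\eta_0=x$, the enlarged walk has $\eta_t=x+\sum_{r\in\cA_t}h_r(m_r)$, and so
\begin{equation}
\Delta(m_t)+\ell_{t,m_t}(\eta_t)=\delta_t+u_t.
\label{visible}
\end{equation}
Thus its first component is the walk of Eq.~(\ref{new}), although $\eta_t$ is never observed.

Since $(s_0,\eta_0)$ has distribution $\mu$, so does every $(s_t,\eta_t)$, and each step is reversible. In particular $(m_t,\eta_t)$ has distribution $Q\otimes\gamma$, so the series $h_t(m_t)\cdot\eta_t$ converges almost surely. Given $m_t=m$, the quantity in Eq.~(\ref{visible}) is normal with variance $\sigma^2=C_{tt}(m,m)$ and mean $\Delta+\sigma^2/2$. Hence $A_t(m)=\E a_{t,m}=A_P(\Delta,\sigma)$. This completes the proof, which also allows $T$ to depend on $t$.

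\section{Convergence of averages}
\label{converge}

Preserving $\pi$ does not by itself make a single run useful. If the error in the two-state example is never redrawn, the time fraction in the upper state tends to the random number $1/(1+e^{\Delta+\xi\pm\sigma^2/2})$, with the sign set by the starting state. Some decay of the correlations is needed. In this section we assume that $T=(I+T')/2$, where $I$ is the null move and $T'$ is symmetric. Then $0\le M_t\le1$ as a self-adjoint operator on $L^2(\mu)$, whose inner product and norm we write as $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

We use two measures of correlation. Let $\Pi_r$ be the projection onto the closed span of all $h_j(m)$ with $j\le r$, and put
\begin{equation}
K_{tr}(m)=|C_{tr}(m,m)|,\qquad \kappa_k=\sup_{t\ge k,\,m}|\Pi_{t-k}h_t(m)|,\qquad \kappa=\sum_{k\ge1}\kappa_k.
\end{equation}
Thus $\kappa_k$ is the size of the part of an error that could be predicted $k$ steps ahead. For Eq.~(\ref{ar}), $\kappa=\sigma\rho/(1-\rho)$.

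Let $\cF_r$ be the $\sigma$-field generated by the variables $h\cdot\eta$ with $h$ in the range of $\Pi_r$. For $j\le r$, $a_{j,m}$ is $\cF_r$-measurable, and composition with $\Theta_{j,m}$ preserves $\cF_r$-measurability. Apart from this, the noise enters the proofs only through three properties:
\begin{align}
&\inf_tA_t(m)>0\quad\text{if }\sup_tK_{tt}(m)<\infty,\label{p1}\\
&|\Cov(a_{t,m},a_{r,m})|\le K_{tr}(m)\quad(t\ne r),\label{p2}\\
&\Var\,\E[a_{t,m}|\cF_r]\le\kappa_{t-r}^2A_t(m)\quad(r<t).\label{p3}
\end{align}
The first follows from $a_{t,m}\ge\min(1,e^{-\Delta})\min(1,e^{-\ell_{t,m}})$, which gives
\begin{equation}
A_P(\Delta,\sigma)\ge2\Phi(-\sigma/2)\min(1,e^{-\Delta}).
\label{lower}
\end{equation}
For the others we use a consequence of the Gaussian interpolation formula~\cite{hps}. If $X_1,X_2$ are jointly normal and $F_1,F_2$ are Lipschitz, then
\begin{equation}
|\Cov(F_1(X_1),F_2(X_2))|\le|\Cov(X_1,X_2)|\,\|F_1'(X_1)\|_2\,\|F_2'(X_2)\|_2 .
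\label{gcov}
\end{equation}
As a function of $\ell$, the acceptance probability obeys $|a'|\le a\le1$, which gives Eq.~(\ref{p2}). Next, $\E[a_{t,m}|\cF_r]$ is a function $F$ of $\Pi_rh_t(m)\cdot\eta$ with $|F'|\le F$ and $\E F^2\le A_t(m)$. This gives Eq.~(\ref{p3}).

\subsection{The error bar}

Let $f\in L^2(\pi)$ have mean zero. Let $B$ be the smallest constant such that
\begin{equation}
\langle f,\varphi\rangle^2\le B\,\cE_t(\varphi),\qquad
\cE_t(\varphi)=\tfrac12\int Q(dm)A_t(m)[\varphi(s)-\varphi(s')]^2,
\label{defB}
\end{equation}
for all $t$ and all $\varphi\in L^2(\pi)$.

\begin{result}
\label{errorbar}
If $B$ and $\kappa$ are finite and $s_0$ has distribution $\pi$, then for every $n$
\begin{equation}
\Var\Bigl(\frac1n\sum_{t<n}f(s_t)\Bigr)\le\frac{4(1+\sqrt2\,\kappa)^2B}{n}.
\end{equation}
\end{result}

If $A_t$ does not depend on $t$, then $B$ is the usual variational constant~\cite{kv} of the penalty method run with independent errors. That method has asymptotic variance $2B-\|f\|^2$, which is at least $B$ because of the null moves. The correlations therefore enlarge the asymptotic error bar by at most the factor $2(1+\sqrt2\kappa)$, whatever the potential or the dimension.

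To prove the bound, extend $\cE_t$ to functions of $(s,\eta)$ by
\[
\cE_t(v)=\langle v,(1-M_t)v\rangle=\tfrac12\int Q(dm)\,\E\bigl\{a_{t,m}[v(s,\eta)-v(s',\Theta_{t,m}\eta)]^2\bigr\}.
\]
Set $v_0=f$, $v_{t+1}=M_tv_t+f$ and $d_t=(M_t-1)v_t$. Then $\langle f,v_t\rangle$ is the sum over $r\le t$ of the covariances of $f(s_r)$ and $f(s_t)$. The variance $\Sigma$ of $\sum_{t<n}f(s_t)$ is therefore
\begin{equation}
\Sigma=\sum_{t<n}\bigl(2\langle f,v_t\rangle-\|f\|^2\bigr)
=\sum_{t<n}\bigl(\|v_t\|^2-\|v_t-f\|^2\bigr)
\ge\sum_{t<n}\bigl(\|v_t\|^2-\|M_tv_t\|^2\bigr).
\label{Sigma}
\end{equation}
Since $1-M_t^2\ge1-M_t\ge(1-M_t)^2$, it follows that
\begin{equation}
\sum_{t<n}\|d_t\|^2\le\sum_{t<n}\cE_t(v_t)\le\Sigma.
\label{diss}
\end{equation}

We must pass from $v$ to its noise average $\bar v(s)=\E v(s,\cdot)$. By Eq.~(\ref{swap}), the measure $A_tQ$ is unchanged by reversal, and
\begin{equation}
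\bar v(s)-\bar v(s')=J_t(m;v)-c_t(m;v)+c_t(\bar m;v),
\label{split}
\end{equation}
where
\[
J_t(m;v)=\frac{\E\{a_{t,m}[v(s,\eta)-v(s',\Theta_{t,m}\eta)]\}}{A_t(m)},\qquad
c_t(m;v)=\frac{\Cov(a_{t,m},v(s,\cdot))}{A_t(m)}.
\]
Jensen's inequality gives $\frac12\int A_tJ_t^2\,dQ\le\cE_t(v)$. Also $v_t=(t+1)f+\sum_{r<t}d_r$, and by induction $d_r(s,\cdot)$ is $\cF_r$-measurable. Hence Eq.~(\ref{p3}) gives
\[
A_t(m)^{1/2}|c_t(m;v_t)|\le\sum_{r<t}\kappa_{t-r}\,[\E d_r(s,\cdot)^2]^{1/2}.
\]
Taking the norm of Eq.~(\ref{split}) in $L^2(A_tQ/2)$, we obtain
\[
\cE_t(\bar v_t)^{1/2}\le\cE_t(v_t)^{1/2}+\sqrt2\sum_{r<t}\kappa_{t-r}\|d_r\|.
\]
By Young's convolution inequality and Eq.~(\ref{diss}), $\sum_{t<n}\cE_t(\bar v_t)\le(1+\sqrt2\kappa)^2\Sigma$. Finally, Eqs.~(\ref{Sigma}) and (\ref{defB}) and the Cauchy-Schwarz inequality give
\[
\Sigma\le2\sum_{t<n}\langle f,\bar v_t\rangle\le2(1+\sqrt2\kappa)\sqrt{nB\Sigma},
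\]
which is the stated bound.

\subsection{Slowly decaying correlations}

Convergence alone needs no rate of decay. Call $T$ {\it connected} if the only functions with $\varphi(s)=\varphi(s')$ for $Q$-almost every move are the constants. The noiseless walk needs this condition too.

\begin{result}
\label{lln}
Let $T$ be connected. Suppose that, for each move $m$, $\sup_tK_{tt}(m)<\infty$ and $\sup_tK_{t,t+k}(m)\to0$ as $k\to\infty$. Let $s_0$ have any density with respect to $\pi$. Then $n^{-1}\sum_{t<n}f(s_t)\to\int f\,d\pi$ in probability for every $f\in L^1(\pi)$.
\end{result}

It is enough to start the enlarged walk from $\mu$, since convergence in probability then follows for every initial distribution with a density with respect to $\mu$. By Result~\ref{exact} and approximation in $L^1(\pi)$, we may take $f$ to have mean zero and $|f|\le1$. Then $\Sigma\le n^2$. Put $\tilde v_t=v_t/n$, so that $|\tilde v_t|\le1$ for $t<n$, and put $\varphi_n=n^{-2}\sum_{t<n}\bar v_t$. By Eq.~(\ref{Sigma}), $\Sigma/n^2\le2\langle f,\varphi_n\rangle$. We show that the right side tends to zero.

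By Eq.~(\ref{p1}), $\alpha(m)=\inf_t\min[A_t(m),A_t(\bar m)]$ is positive. The measure $Q_*=\alpha^2\min(1,e^{-\Delta})Q$ is unchanged by reversal, has the same null sets as $Q$, and obeys $Q_*\le A_t^2Q$. In the norm $\|\cdot\|_*$ of $L^2(Q_*)$ we therefore have
\[
\|J_t(\cdot\,;v)\|_*^2\le2\cE_t(v),\qquad\|c_t(\cdot\,;v)\|_*\le\|v\|.
\]
Apply Eq.~(\ref{split}) to $\tilde v_t$ and average over $t<n$. The left side becomes $\varphi_n(s)-\varphi_n(s')$. By Eq.~(\ref{diss}), the average of the $J$ terms has norm at most $\sqrt{2/n}$.

For the $c$ terms, cut the run into blocks of length $k$; an incomplete last block contributes at most $k/n$. In each block replace $\tilde v_t$ by its value at the start of the block. Equation~(\ref{diss}) gives $\sum_{t<n}\|\tilde v_{t+1}-\tilde v_t\|\le\sqrt n+1$, so this changes the average by at most $k(\sqrt n+1)/n$ in norm. For a fixed $v$ with $|v|\le1$, the Cauchy-Schwarz inequality and Eq.~(\ref{p2}) give
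\[
\Bigl\|\frac1k\sum_{j<k}c_{t+j}(\cdot\,;v)\Bigr\|_*^2
\le\frac1k+\frac2k\sum_{j=1}^{k-1}\int Q(dm)\min\bigl[1,\sup_rK_{r,r+j}(m)\bigr].
\]
The right side tends to zero as $k\to\infty$, by bounded convergence.

Letting first $n$ and then $k$ go to infinity, we find $\|\varphi_n(s)-\varphi_n(s')\|_*\to0$. The map $\varphi\mapsto\varphi(s)-\varphi(s')$ is bounded from $L^2(\pi)$ to $L^2(Q_*)$, and $T$ is connected. Hence every weak limit point of the bounded sequence $\varphi_n$ is a constant. Since $f$ has mean zero, $\langle f,\varphi_n\rangle\to0$, as required.

\section{Optimality}

\subsection{Acceptance ratio}

Equation~(\ref{new}) ignores the past values of $\delta$, which carry information about the present error. One might hope to accept more often by using them. A rule can of course gain by pooling repeated measurements of the same difference, so we test the question on a model in which each difference is measured once.

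Take $n$ spins, $s\in\{0,1\}^n$, numbered from $0$, with $V(s)=\Delta\cdot s$ for an unknown vector $\Delta$. Step $t$ proposes to flip spin $t$ and reveals $y_t=\Delta_t+\xi_t$. The vector $\xi$ is normal with mean zero and any known positive definite covariance matrix $C$. A {\it rule} is any randomized way of deciding each step from the earlier states and all the estimates seen so far. It is {\it exact} if, for every $\Delta\in\mathbb R^n$, starting from $\pi$ gives distribution $\pi$ after every step. Detailed balance is not assumed.

\begin{result}
\label{optimal}
For every exact rule started from $\pi$, and all $\Delta$, $t$ and $s$, the probability of accepting step $t$ given $s_t=s$ is at most $A_P(\pm\Delta_t,C_{tt}^{1/2})$. Here $\pm\Delta_t$ is the energy change of the flip. Equation~(\ref{new}) attains all these bounds at once.
\end{result}

The last statement is Result~\ref{exact}. To prove the first, let $\cN$ be the density of $\xi$ and $Z$ the partition function, and put $w=y-Cs_0$. Completing the square gives
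\begin{equation}
e^{-\Delta\cdot s}\cN(w+Cs-\Delta)=\cN(w-\Delta)P(s,w),\qquad P(s,w)=e^{-w\cdot s-s\cdot Cs/2}.
\label{square}
\end{equation}
So $(s_0,w)$ has density $Z^{-1}\cN(w-\Delta)P(s_0,w)$. Given $s_0$ and $w$ the data are fixed, and the distribution of the rest of the walk does not involve $\Delta$. Hence $(s_t,w)$ has a density $Z^{-1}\cN(w-\Delta)P_t(s,w)$. The part of it for which step $t$ is accepted is $Z^{-1}\cN(w-\Delta)F_t(s,w)$. Here $0\le F_t\le P_t$, and neither function depends on $\Delta$.

Exactness says that $\int\cN(w-\Delta)[P_t(s,w)-P(s,w)]\,dw=0$ for all $\Delta$. Up to a positive factor, this integral is the two-sided Laplace transform of $\cN(w)[P_t-P]$ at $C^{-1}\Delta$. Therefore $P_t=P$ almost everywhere, for every $t$.

Let $s'$ be $s$ with spin $t$ flipped. Conservation of probability reads $P_{t+1}(s,w)=P_t(s,w)-F_t(s,w)+F_t(s',w)$, so
\begin{equation}
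F_t(s,w)=F_t(s',w)\le\min[P(s,w),P(s',w)].
\label{flux}
\end{equation}
With $y'=w+Cs$ we have $P(s',w)/P(s,w)=\exp(\mp y_t'-C_{tt}/2)$. Multiply Eq.~(\ref{flux}) by $Z^{-1}\cN(w-\Delta)$ and integrate. By Eq.~(\ref{square}) the right side becomes $\pi(s)A_P(\pm\Delta_t,C_{tt}^{1/2})$, which finishes the proof.

For $n=1$ and $s=0$, Eq.~(\ref{flux}) says that every exact formula obeys $a(\delta)\le a_P(\delta)$ almost everywhere. Arguments for optimality in this uncorrelated case were given in Refs.~\cite{bfb,bbm}. Ceperley and Dewing conjectured only near optimality, and found slightly better formulas by linear programming. Those formulas satisfied detailed balance on a grid of $\Delta$, and they cannot satisfy it for all $\Delta$.

\subsection{Noise level}

When the noise is strong, one should average several estimates before deciding. Consider Eq.~(\ref{ar}) with $\sigma\ge1$, and let $S=\sigma^2(1+\rho)/(1-\rho)$ be the noise power at zero frequency. Spend $L=\lceil S\rceil$ successive estimates on each step, and apply Eq.~(\ref{new}) to their mean.

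The averaged error has variance at most $S/L\le1$. It also has $\kappa_k\le(\sigma/L)\sum_{j=(k-1)L+1}^{kL}\rho^j$, so that $\kappa\le1$. Let $B_0$ be the constant of Eq.~(\ref{defB}) for the noiseless Metropolis walk. By Eq.~(\ref{lower}), $B\le B_0/0.617$. After $N=nL$ estimates, Result~\ref{errorbar} gives a variance of at most
\begin{equation}
38B_0/n\le76\,B_0S/N.
\end{equation}

No method can improve on the order $S/N$ in general. For two states, $N\ge S$ successive estimates form a normal shift family with Fisher information $\sigma^{-2}+(N-1)/S\le2N/S$. The data for $\Delta=0$ and for $\Delta=\sqrt{S/N}$ then have relative entropy at most $1$, so the two error probabilities of any test between them have a sum bounded away from zero. The two occupation probabilities differ by at least $\frac15\sqrt{S/N}$. Any estimate of the occupation from these data therefore has mean square error at least a constant times $S/N$ in one of the two cases.

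\section{Uncertain covariance}

In practice the covariance is estimated and the memory is cut off, so the walk uses some other penalty $\tilde u_t$. It may be computed from any information available before the decision at step $t$. Let $u_t$ still denote the penalty of Eq.~(\ref{new}), evaluated along this walk.

\begin{result}
Let the state space be finite, and let $T=(I+T')/2$ be connected. Let the noise be stationary in $t$, with $\sum_jj\bar C_j<\infty$, where $\bar C_j=\max_{m,m'}|C_{j0}(m,m')|$. If $\tilde u_t-u_t\to0$ in probability, then time averages converge in probability to Boltzmann averages.
\end{result}

This allows the memory to be cut at any lag that grows without bound. It also allows any estimate of $C$ whose errors, summed over the retained lags, tend to zero.

For the proof, fix $k$ and $n$. Choose a state $s$ and a list of accepted moves at steps $t-k,\ldots,t-1$. Define a comparison walk that starts from $s$ at time $t$ and follows Eq.~(\ref{new}) with that list as its whole past. It uses the same noise and random numbers as the actual walk. There are finitely many choices, and by stationarity the distributions of these walks do not depend on $t\ge k$. Each starts the enlarged walk from $s$ and a fixed $\ell^2$ shift of $x$, which has a density with respect to $\mu$. By the proof of Result~\ref{lln}, the largest error among their $n$-step averages of $f$ has a mean $\beta_k(n)$ that tends to zero as $n\to\infty$.

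One of these walks matches the actual state and the actual last $k$ steps. While the two agree, their penalties at step $t+i$ differ by at most $|\tilde u_{t+i}-u_{t+i}|+\sum_{j>k+i}\bar C_j$. The acceptance probability is a 1-Lipschitz function of the penalty. Hence they separate within $n$ steps with probability at most $\sum_{j>k}j\bar C_j+o(1)$ as $t\to\infty$. For $|f|\le1$, the mean absolute error of the actual $n$-step average is then at most $\beta_k(n)+2\sum_{j>k}j\bar C_j+o(1)$. Cutting a long run into windows of length $n$ gives the same asymptotic bound for its average. Now let $n\to\infty$ and then $k\to\infty$.

\section{Correlated noise that is not normal}
\label{nonnormal}

A shift of the penalty suffices for normal errors because reweighting a Gaussian by an exponential only moves its mean. For other errors we need a random penalty. We now let the error be a sum of three independent parts with known distributions:
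\begin{equation}
\xi_t(m)=h_t(m)\cdot x+\Bigl[\sum_{\omega}g_t(m,\omega)-\int g_t(m,\omega)\,\nu(d\omega)\Bigr]+\epsilon(m)\zeta_t .
\end{equation}
The first is as before. In the last, the $\zeta_t$ are independent, with any symmetric distribution $P_0$ for which $Z_0=\int e^{z}P_0(dz)$ is finite.

The middle part is shot noise. The sum runs over unobserved pulses $\omega$, which form a Poisson process with $\sigma$-finite intensity $\nu$ on a standard Borel space. A pulse may affect any number of steps. Its measurable profile obeys $g_t(\bar m,\omega)=-g_t(m,\omega)$ and $|g_t(m,\omega)|\le G_t(\omega)$. We assume the exponential moment condition
\begin{equation}
\int(\lambda_t-1)\,d\nu<\infty\ \text{ for all }t,\qquad\lambda_t(\omega)=\exp\sum_{0\le r<t}G_r(\omega).
\label{moment}
\end{equation}
Such noise can be both skewed and correlated. With $g^+=\max(g,0)$, and leaving the argument $\omega$ understood, define
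\begin{equation}
p_t(m)=\lambda_te^{g_t(m)^+},\qquad b_t(m)=p_t(m)-p_t(\bar m),\qquad
\theta_t=p_t(m_t)+\sum_{r\in\cA_t}b_r(m_r).
\end{equation}

The algorithm simulates its own {\it dummy} pulses $(\omega,y)$, each with a height $y>1$. They form an independent Poisson process of intensity $\nu(d\omega)\,dy$, which is kept for the whole run. It also draws independent numbers $z_t$ from $e^{-z}P_0(dz)/Z_0$. The penalty $u_t$ of Eq.~(\ref{new}) is replaced by
\begin{equation}
u_t+\sum_{\text{dummies with }y\le\theta_t(\omega)}g_t(m_t,\omega)+\int[g_t(m_t)-b_t(m_t)]\,d\nu-z_t .
\label{shot}
\end{equation}
Since $|g_t|\le|b_t|\le\lambda_{t+1}-\lambda_t$, the integral exists and $\theta_t-1\le2(\lambda_{t+1}-1)$. So only finitely many dummies are needed at each step, and they can be generated on demand. The term $-z_t$ is the solution of Ball, Fink and Bowler for independent errors (Eq.~(21) of Ref.~\cite{bfb}).

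To measure the correlations, put $\hat g_t(m)=\lambda_{t+1}^{1/2}(e^{|g_t(m)|}-1)$. Let $\Omega_r$ be the set of pulses with $G_j>0$ for some $j\le r$. Redefine
\begin{equation}
K_{tr}(m)=|C_{tr}(m,m)|+\int\hat g_t(m)\hat g_r(m)\,d\nu,\qquad
\kappa_k^2=\sup_{t\ge k,\,m}\Bigl[|\Pi_{t-k}h_t(m)|^2+\int_{\Omega_{t-k}}\hat g_t(m)^2d\nu\Bigr].
\label{newK}
\end{equation}

\begin{result}
With the penalty (\ref{shot}), the first two conclusions of Result~\ref{exact} hold, and the acceptance ratio obeys
\begin{equation}
A_t(m)\ge\frac{e^{-K_{tt}(m)/4}}{2Z_0^2}\,\min\bigl(1,e^{-\Delta(m)}\bigr).
\label{shotacc}
\end{equation}
Results~\ref{errorbar} and \ref{lln} hold with the definitions (\ref{newK}).
\end{result}

For example, let the shot noise be $\epsilon(m)$ times a moving average of centered compound Poisson variables, with bounded jumps and absolutely summable coefficients. Then $\lambda_t$ is bounded and $\hat g_t$ is at most a constant times $|g_t|$. So the acceptance ratio stays above a fixed fraction of the Metropolis value, and the conditions on $K$ in Result~\ref{lln} are met.

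To prove exactness we verify Eqs.~(\ref{axioms}) and (\ref{visible}) for each part. The parts are then combined by taking the product of the measures and maps and the sum of the functions $\ell$.

For the last part, let $\eta$ be the sequence of pairs $(\zeta_t,z_t)$. For $\epsilon=\epsilon(m)=\pm1$, let $\Theta_{t,m}$ replace pair $t$ by $(-\epsilon z_t,\epsilon\zeta_t)$, and let $\ell_{t,m}=\epsilon\zeta_t-z_t$. The first two relations in Eq.~(\ref{axioms}) follow by substitution. The weight $e^{-\ell}$ changes the density of the pair with respect to $P_0\otimes P_0$ from $e^{-z}/Z_0$ to $e^{-\epsilon\zeta}/Z_0$. Since $P_0$ is symmetric, $\Theta$ changes it back. Pair $t$ is untouched before step $t$, which gives the term $-z_t$.

For the shot noise, give the real pulses independent heights, uniform in $(0,1]$. Together with the dummies they form a Poisson process $\eta$ of intensity $\nu(d\omega)\,dy$ on $y>0$. Write $g=g_t(m)$, $p=p_t(m)$, $\bar p=p_t(\bar m)=e^{-g}p$ and $b=p-\bar p$. Let $\Theta_{t,m}$ change the height of each pulse from $y$ to $\psi(y)$, where
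\begin{equation}
\psi(y)=\begin{cases}e^{-g}y,&y\le p,\\ y-b,&y>p,\end{cases}
\qquad\text{and let}\qquad
\ell_{t,m}(\eta)=\sum_{(\omega,y)\in\eta:\ y\le p}g-\int b\,d\nu .
\end{equation}
The sum converges absolutely almost surely, because $p\min(1,|g|)\le2|b|$. The map $\psi$ is increasing, it takes $(0,p]$ onto $(0,\bar p]$, and its inverse is the map belonging to $\bar m$. This gives the first two relations in Eq.~(\ref{axioms}).

For the third, recall how a Poisson process of intensity $\Lambda$ is reweighted. If $\chi\ge0$ and $\int|\chi-1|\,d\Lambda<\infty$, then the weight $e^{-\int(\chi-1)d\Lambda}\prod\chi$, with the product taken over the points, changes the intensity to $\chi\Lambda$. Our $e^{-\ell}$ is this weight for $\chi=e^{-g}$ below height $p$ and $\chi=1$ above. The map $\psi$ then restores the uniform intensity.

It remains to check that $\ell$ can be computed without seeing the real pulses. Let $\Psi_t$ be the composition of the height maps of the moves accepted before $t$. We claim that
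\begin{equation}
\Psi_t(1)\le\lambda_t,\qquad\Psi_t^{-1}(y)=y+\sum_{r\in\cA_t}b_r(m_r)\quad\text{for }y\ge\lambda_t .
\end{equation}
This is true at $t=0$, and a rejection preserves it. Suppose that step $t$ is accepted. Since $\Psi_t(1)\le p$, we have $\Psi_{t+1}(1)=e^{-g}\Psi_t(1)\le\lambda_{t+1}$. For $y\ge\lambda_{t+1}\ge\bar p$ we have $\psi^{-1}(y)=y+b\ge p\ge\lambda_t$, which gives the second relation at $t+1$.

By the claim, $\Psi_t^{-1}(p_t(m_t))=\theta_t\ge1$. The pulses counted in $\ell_{t,m_t}(\eta_t)$ are therefore all the real ones, together with the dummies of original height at most $\theta_t$. This is Eq.~(\ref{visible}) with the penalty (\ref{shot}), and exactness follows as in Sec.~\ref{balance}.

For Eq.~(\ref{shotacc}), the Cauchy-Schwarz inequality and $\E e^{-\ell}=1$ give
\[
(\E e^{-\ell/2})^2\le\E\min(1,e^{-\ell})\;\E\max(1,e^{-\ell})\le2\,\E\min(1,e^{-\ell}).
\]
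The left side is a product of three factors. The normal part gives $e^{-C_{tt}/4}$. The shot noise gives $\exp[-\int(\sqrt p-\sqrt{\bar p})^2d\nu]\ge\exp[-\frac14\int\hat g_t^2d\nu]$. The last part gives $(\E e^{\zeta/2})^4/Z_0^2\ge Z_0^{-2}$. This proves Eq.~(\ref{shotacc}), and hence Eq.~(\ref{p1}).

Finally, enlarge $\cF_r$ to include the pulses in $\Omega_r$, with their heights, and the pairs $(\zeta_j,z_j)$ for $j\le r$. The measurability used in Sec.~\ref{converge} still holds. We need the Poisson counterpart of Eq.~(\ref{gcov}), which follows from the covariance identity in Chapter 20 of Ref.~\cite{lp}. Let $D_{\omega,y}F$ be the change in $F$ when a point is added at $(\omega,y)$. For bounded $F_1,F_2$ with $\int\|D_{\omega,y}F_i\|_2^2\,\nu(d\omega)\,dy<\infty$,
\begin{equation}
|\Cov(F_1,F_2)|\le\int\|D_{\omega,y}F_1\|_2\,\|D_{\omega,y}F_2\|_2\;\nu(d\omega)\,dy .
\label{pcov}
\end{equation}
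For functions of both the normal variables and the pulses, conditioning on the pulses shows that the bounds (\ref{gcov}) and (\ref{pcov}) add. Since $\ln a$ is 1-Lipschitz in $\ell$,
\[
|D_{\omega,y}a_{t,m}|\le(e^{|g|}-1)\,a_{t,m}\quad\text{for }y\le\lambda_{t+1},
\]
and the difference vanishes for larger $y$. For $t\ne r$, averaging over the pairs $(\zeta,z)$ does not change $\Cov(a_{t,m},a_{r,m})$, so Eq.~(\ref{p2}) follows. The function $\E[a_{t,m}|\cF_r]$ satisfies the same difference bound, is unaffected by pulses outside $\Omega_r$, and has mean square at most $A_t(m)$. This gives Eq.~(\ref{p3}). The proofs in Sec.~\ref{converge} now apply unchanged.

\section{Comparison with other methods}
\label{compare}

\subsection{Independent estimates}

Ball, Fink and Bowler~\cite{bfb} solved the detailed balance equation for independent errors with a known non-normal distribution. Nicholls {\it et al.}~\cite{nfw} explained the penalty by an involution acting on a freshly drawn error, and Andrieu {\it et al.}~\cite{aydc} showed how to average several such estimates. Our involution acts on the errors of all steps at once, and the memory term records its effect on the future ones. Ball, Branke and Meisel~\cite{bbm} optimized sequential sampling for independent normal errors.

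Another family of methods, going back to Kennedy and Kuti~\cite{kk}, uses unbiased estimates of the exponential. A recent example is the Poisson product method of Sanderski {\it et al.}~\cite{sgc}. It needs only a bound on the energy estimates, not their distribution, which is an advantage over our method. Its unbiasedness rests on the independence of the factors in the product.

\subsection{Stored random numbers}

Pseudo-marginal methods~\cite{lls,ar} make the random numbers of the estimator part of the state. The correlated version~\cite{ddp} changes them slowly on purpose. This requires a nonnegative unbiased estimate of $e^{-V}$, and the old random numbers must be restored after a rejection. In our setting only differences are estimated, and the noise evolves whatever the walk decides.

\subsection{Friction with memory}

In the generalized Langevin equation, a colored random force is balanced by a friction whose kernel is the covariance of that force~\cite{kubo}. Colored-noise thermostats are built on this relation~\cite{cbp}. The sum in Eq.~(\ref{new}) plays the role of that friction, for moves of any size and with no time step error. Similarly, Tarr\`es, T\'oth and Valk\'o~\cite{ttv} showed that a diffusion which shifts its Gaussian environment by the covariance function leaves the distribution of that environment, seen from the particle, invariant. Our $\eta_t$ is a shifted environment of this kind.

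\section{Conclusion}

The penalty method does not need independent errors. For normal errors, a sum of covariances over the accepted moves makes it exact at the same acceptance ratio, and no exact rule has a higher ratio in general. Averages converge whenever the correlations decay. With simulated pulses added to the penalty, exactness and convergence extend to correlated shot noise.

Some limitations remain. Exactness at finite times requires the distribution of the noise, just as the original method requires the variance. We have justified an estimated covariance only for finite state spaces. We have also assumed that the decisions of the walk do not act back on the noise, which is an idealization for an inner quantum Monte Carlo calculation. The method has not yet been tested on such a calculation.

\end{document}
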